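# FINITE TERMINATION OF METHODS OF THE STEEPEST-DESCENT TYPE FOR POLYNOMIAL SYSTEMS AND SOME CONTINUOUS EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a nonlinear analogue of the finite termination of the process $x^{n+1}=x^n-\alpha_nF(x^n)$ on linear systems. For $d$ polynomial equations in $d$ unknowns with no complex solutions at infinity, and for every initial point, there exist $2d$ complex steps that end exactly at a solution. As many as $2d-1$ can be necessary, while $d$ steps give any prescribed accuracy. If such a system is real and all its equations have the same even degree, every real solution is reached from a general initial point by $d$ real steps. At most $2d$ real steps also solve $x=T(x)$ in $\mathbb R^d$ when $T$ is continuous and constant outside a bounded set. These are existence theorems: we do not claim that the steps are cheap to compute.

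Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $F:\mathbb K^d\to\mathbb K^d$. We study the equation

$$F(x)=0 \tag{1}$$

and the process

$$x^{n+1}=E_{\alpha_n}(x^n),\qquad E_\alpha(x)=x-\alpha F(x),\qquad \alpha_n\in\mathbb K. \tag{2}$$

Write $R_n(x^0)$ for the set of all possible values of $x^n$. These sets increase with $n$, since zero steps are allowed. A set is *invariant* if every $E_\alpha$ maps it into itself.

The convergence theory of (2) goes back to Kantorovich ⁽¹⁾ and rests on sign conditions. Al'ber ⁽²⁾ sought to widen its scope. He allowed steps of either sign and replaced positivity of $F'$ by a lower bound for $|(F'F,F)|$. He also treated multiple solutions, but only for the continuous analogue of (2).

Later work has not removed restrictions of this kind. Spectral residual methods ⁽³⁾ may stall where $(F'F,F)=0$, and Birgin and Martínez ⁽⁴⁾ avoid this by adding other directions. Davis, Drusvyatskiy and Jiang ⁽⁵⁾ obtain nearly linear convergence at degenerate solutions when $F$ is the gradient of a function with fourth-order growth. Shugart and Altschuler ⁽⁶⁾ show that on bilinear saddle problems (2) fails for all real steps and converges for suitable complex ones. They note that their complex steps are tailored to the bilinear case.

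For a nonsingular linear system, no sign condition is needed. By the Cayley–Hamilton theorem, (2) ends at the solution if the $\alpha_n$ are the $d$ reciprocal eigenvalues (see ⁽⁷⁾ for related results on controllability). Here we show that termination persists for nonlinear equations, with a number of steps that depends only on the dimension. The operator need not be potential, monotone or of constant sign, and the solutions need not be simple. In the main result, Theorem 2, the initial point is arbitrary. Unlike those of ⁽²⁾, all our results are finite-dimensional.

By a *variety* we mean a nonempty irreducible algebraic subset of $\mathbb C^d$. A property holds at a *general* point if it holds outside a proper algebraic subset. We use the theorem on the dimension of fibres and the following standard facts ⁽⁸˒⁹⁾.

- The image of a nonempty Zariski-open part of a variety under a polynomial map has the same closure in the ordinary and Zariski topologies. This closure is a variety, and the image contains its general point.
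- A proper polynomial map has finite fibres and takes each variety onto a variety of the same dimension.

**1.** In Sections 1–3, $\mathbb K=\mathbb C$ and $F$ is polynomial.

**Theorem 1.** *If $\|F(x)\|\to\infty$ as $\|x\|\to\infty$, then for every $x^0$ the closure of $R_d(x^0)$ contains a solution of (1).*

The proof uses two lemmas. The first is the usual stabilization argument of discrete-time control theory (cf. ⁽¹⁰⁾).

**Lemma 1.** *For any polynomial $F$, the set $Z=\overline{R_d(x^0)}$ is an invariant variety, and $Z=\overline{R_s(x^0)}$ for $s=\dim Z$.*

**Proof.** The sets $Z_n=\overline{R_n(x^0)}$ form an increasing sequence of varieties. If $Z_{n+1}=Z_n$, then $Z_n$ is invariant by continuity, and the sequence is constant from there on. Until then the dimension rises at each step. ∎

Call $w$ a *vertex* of $Z$ if $w+t(Z-w)\subset Z$ for all $t\in\mathbb C$.

**Lemma 2.** *Let $Z$ be a variety and $G:\mathbb C^d\to\mathbb C^d$ a proper polynomial map such that $x+\mathbb C\,G(x)\subset Z$ for all $x\in Z$. Then $G$ has a zero in $Z$, and every such zero is a vertex of $Z$.*

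**Proof.** Let $s=\dim Z$; the case $s=0$ is clear. Let $C$ be the affine cone over the points at infinity of $Z$. It has dimension $s$ and contains the direction of every line in $Z$, so $G(Z)\subset C$. Since $G(Z)$ is a variety of dimension $s$, it is an irreducible component of $C$. Hence $G(Z)$ is a cone and contains $0$.

Let $y\in Z$ be a zero of $G$. Choose a neighbourhood $U$ of $y$ in $Z$ that contains no other zero and is mapped properly into a ball about $0$. Then $G(U)$ is an analytic set of dimension $s$ at $0$. Its tangent cone at $0$ is an algebraic cone of the same dimension ⁽⁹⁾. This cone lies in $G(Z)$ and therefore equals it.

Thus every $v\in G(Z)$ has the form $\lim t_jG(y_j)$ with $y_j\in Z$ and $y_j\to y$. Consequently
$$y+v=\lim\,(y_j+t_jG(y_j))\in Z.$$
Comparison of dimensions gives $Z=y+G(Z)$. ∎

Theorem 1 follows by taking $Z=\overline{R_d(x^0)}$ and $G=F$.

**Remark 1.** The growth assumption cannot simply be dropped: for $F(x)=(x_2,0)$ the residual never changes. However, Lemma 1 shows that for any polynomial $F$, the limit of any convergent process (2) lies in $\overline{R_d(x^0)}$. This includes limits on manifolds of solutions.

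**2. Definition 1.** The *Krylov space* $L(x^0)$ is the smallest invariant affine subspace containing $x^0$.

For $F(x)=Ax-b$ this is $x^0+\operatorname{span}\{A^jF(x^0):j\ge0\}$. In general it contains the iterates of every method whose corrections are linear combinations of earlier residuals. It also contains the iterates of Newton's method.

We consider two growth conditions:

$$\liminf_{\|x\|\to\infty}\|F(x)\|/\|x\|>c>0, \tag{3}$$

$$\lim_{\|x\|\to\infty}\|F(x)\|/\|x\|=\infty. \tag{4}$$

A system of nonconstant equations has *no solutions at infinity* if their highest-degree forms have no common zero in $\mathbb C^d\setminus\{0\}$. Every such system satisfies (3). It satisfies (4) if all its degrees are at least $2$.

**Theorem 2.** *Let $F$ satisfy (3), let $x^0$ be arbitrary, and put $s=\dim L(x^0)\le d$. Then:*

1) $\overline{R_s(x^0)}=L(x^0)$;
2) *$R_{2s}(x^0)$ contains a solution of (1).*

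*If $F$ satisfies (4), then in addition:*

3) $R_{2s}(x^0)=L(x^0)$;
4) *any given point, in particular any solution, belongs to $R_d(x)$ for general $x\in\mathbb C^d$.*

The difficulty is that a solution is itself an invariant set and may lie in a chain of larger ones. The process has to enter these sets from outside, which small steps cannot do. The next lemma shows that entry is possible unless $F$ is linear in the transverse directions.

By (3), if $|\alpha|>2/c$, then $\|E_\alpha(x)\|\ge\|x\|$ for large $x$, so $E_\alpha$ is proper. Call such $\alpha$ *large*.

**Lemma 3.** *Assume (3). Let $Z$ be an invariant variety, and let $V\ne Z$ be a nonempty invariant affine subspace consisting of vertices of $Z$. Let $\pi:\mathbb C^d\to\mathbb C^{d-\dim V}$ be an affine map with $\pi^{-1}(0)=V$. Then at least one of the following holds:*

(a) *for some large $\alpha$, a general point of $V$ belongs to $E_\alpha(Z\setminus V)$;*

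(b) *there is a matrix $A$ such that $\pi(E_\alpha(x))=(I-\alpha A)\pi(x)$ for all $x\in Z$ and all $\alpha$.*

*Under (4), alternative (a) holds.*

**Proof.** For fixed $x$, the Jacobian $\det(I-\alpha F'(x))$ is a nonzero polynomial in $\alpha$. So we can fix a large $\alpha$ for which the critical set $\Sigma$ of $E=E_\alpha$ does not contain $V$.

Suppose (a) fails. Then some $w\in V\setminus E(V\cap\Sigma)$ has no preimage in $Z\setminus V$. Its preimages $y_1,\dots,y_p$ in $Z$ all lie in $V\setminus\Sigma$.

For general $z\in Z$, we have $z\notin V\cup\Sigma$, and both $z$ and $E(z)$ are smooth points of $Z$. Thus $E$ is a local isomorphism of $Z$ at $z$. Put $v=E(z)-w\ne0$. Since $w$ is a vertex, the line $w+\mathbb Cv$ lies in $Z$. Its preimage in $Z$ therefore contains an irreducible algebraic curve $\gamma$ through $z$. On this curve write

$$E(x)=w+t(x)v,\qquad t(z)=1.$$

The function $t:\gamma\to\mathbb C$ is proper, hence onto, so $\gamma$ contains at least one $y_i$.

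The zeros of $t$ on $\gamma$ are among the $y_i$. At each of them, $\gamma$ is smooth, $t$ is a local coordinate, and $\pi$ vanishes. Hence $\pi(x)/t(x)$ is holomorphic on $\gamma$. It is bounded, because $\|E(x)\|\ge\|x\|$ for large $x$. By Liouville's theorem for irreducible algebraic curves it is constant:

$$\pi(x)=t(x)\pi(z),\qquad x\in\gamma. \tag{5}$$

Under (4) the quotient $\pi/t$ tends to zero at infinity. Then $\pi(z)=0$, a contradiction. This proves the last assertion.

In the general case let $\pi'$ be the linear part of $\pi$. Since $E(V)\subset V$, there are matrices $B_i$ with $\pi'E'(y_i)=B_i\pi'$. Let $e=dx/dt$ at a point $y_i\in\gamma$. Then $E'(y_i)e=v$, and $\pi'e=\pi(z)$ by (5). Therefore

$$\pi(E(z))=\pi'v=B_i\pi(z).$$

There are finitely many $B_i$ and $Z$ is irreducible, so one of these identities holds on all of $Z$. Thus $\pi'F=A\pi$ on $Z$, with $A=(I-B_i)/\alpha$. This is (b). ∎

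**Proof of assertion 1).** Let $Z=\overline{R_d(x^0)}$, and let $V$ be its set of vertices. By Lemma 2, $V$ is nonempty. Homotheties with reciprocal ratios about two vertices compose to a translation along the line joining them. It follows that $V$ is an affine subspace and that translations parallel to $V$ preserve $Z$.

Take $w\in V$ and a large $\alpha$, and put $G=E_\alpha-w$. For $x\in Z$ and $t\ne-1$,

$$x+tG(x)=w+(1+t)\bigl(E_{t\alpha/(1+t)}(x)-w\bigr)\in Z.$$

By continuity $x-G(x)\in Z$ as well. Lemma 2, applied to $G$, now gives

$$Z\cap E_\alpha^{-1}(V)\subset V\qquad\text{for all large }\alpha. \tag{6}$$

Since $E_\alpha(Z)=Z$ by dimension, (6) implies $V\subset E_\alpha(V)$. Both sides are varieties of the same dimension, so they coincide. The inclusion $E_\alpha(V)\subset V$ is a polynomial condition on $\alpha$, so it holds for all $\alpha$.

Suppose $V\ne Z$. By (6), alternative (a) of Lemma 3 is excluded, so (b) holds. Then

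$$\pi(R_d(x^0))=\{p(A)\pi(x^0):\ \deg p\le d,\ p(0)=1\}.$$

This is an affine subspace. It is closed, so it equals $\pi(Z)$. Hence $Z=\pi^{-1}(\pi(Z))$ is affine and all its points are vertices, a contradiction.

Thus $Z$ is an invariant affine subspace. It contains $x^0$ and lies in $L(x^0)$, so it equals $L(x^0)$. Lemma 1 completes the proof. ∎

We record a consequence. If $K$ is a Krylov space, then $\{x\in K:L(x)=K\}$ is Zariski open in $K$. Indeed, by 1), the condition says that the polynomial map $(\alpha_0,\dots,\alpha_{d-1})\mapsto x^d$, with initial point $x$, has rank $\dim K$ somewhere.

**Lemma 4.** *Assume (3), and suppose that (a) holds for $Z=\mathbb C^d$ and every nonempty invariant affine subspace $V\ne\mathbb C^d$. Then any given $y$ belongs to $R_d(x)$ for general $x$.*

**Proof.** Call a variety $X$ *enclosed* if $X\subset L(x)$ for some $x\in X$. We construct enclosed varieties $X_0=\{y\},X_1,\dots$ of strictly increasing dimension, such that $y\in R_j(x)$ for general $x\in X_j$. The construction continues until $X_j=\mathbb C^d$, which happens for some $j\le d$.

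Let $X=X_j\ne\mathbb C^d$, and let $K\supset X$ be the Krylov space of one of its points. Choose a nonempty Zariski-open set $U\subset X$ of smooth points $u$ with $L(u)=K$ and $y\in R_j(u)$. We claim that

$$E_{\alpha'}(x')\in U\quad\text{for some }x'\notin X\text{ and }\alpha'\in\mathbb C. \tag{7}$$

If $X=K$, this follows from (a). Let $X\ne K$, and suppose (7) is false. For all small $\alpha$, the map $E_\alpha$ has a local inverse on a fixed neighbourhood of a point $u\in U$. This inverse carries a piece of $U$ onto a complex submanifold of $X$ of full dimension, which is Zariski dense in $X$. Hence $E_\alpha(X)\subset X$ for small $\alpha$, and so for all $\alpha$. By 1), $X\supset L(u)=K$, a contradiction. This proves (7).

Put $K'=L(x')$. By (7), $K'\supset K$. Consider

$$\Gamma=\{(x,\alpha)\in K'\times\mathbb C:\ x\notin X,\ E_\alpha(x)\in U\}.$$

Near $(x',\alpha')$ this set is given by $\dim K'-\dim X$ equations. So it has an irreducible component through that point of dimension at least $\dim X+1$.

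The projection of $\Gamma$ to $K'$ has finite fibres: for $x\notin X$, the algebraic set $\{\alpha:E_\alpha(x)\in X\}$ does not contain $0$. Let $X_{j+1}$ be the closure of the projection of the chosen component. Its dimension exceeds $\dim X$, and its general point is taken into $U$ by one step. It contains $x'$ and lies in $L(x')$, so it is enclosed. ∎

**Proof of assertions 2)–4).** Assertion 4) follows from Lemmas 3 and 4.

Conditions (3) and (4) survive restriction to an invariant affine subspace. So for 2) and 3) we may assume $L(x^0)=\mathbb C^d$ and $s=d$.

Suppose first that the hypothesis of Lemma 4 holds, as it does under (4). Fix $y$. A general point $x$ satisfies both $x\in R_d(x^0)$ and $y\in R_d(x)$. Hence $R_{2d}(x^0)=\mathbb C^d$, and this set contains a solution by Theorem 1. (The device of intersecting two dense sets is familiar from algebraic groups ⁽¹¹⁾.)

It remains to prove 2) when (b) holds for $Z=\mathbb C^d$ and some $V$. We use induction on $d$, the case $d=0$ being trivial. The proper map $F$ is onto and $\pi'F=A\pi$, so $A$ is invertible. Its $d-\dim V$ reciprocal eigenvalues, used as steps, bring $x^0$ into $V$. By induction, $2\dim V$ further steps reach a solution. The total is at most $2d$. ∎

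**3.** The bound $2d$ is within one step of the best possible. In particular, exact termination can take almost twice as long as in the linear case.

**Theorem 3.** *The quadratic system*

$$F_i(x)=x_1x_i+x_{i+1}^2=0,\qquad i=1,\dots,d,\qquad x_{d+1}:=0,$$

*has no solutions at infinity. From $x^0=(0,\dots,0,1)$, no solution is reached in fewer than $2d-1$ steps.*

**Proof.** Let $F(x)=0$. If $x_1\ne0$, the equations give $x_d=0$, then $x_{d-1}=0$, and finally $x_1=0$. So $x_1=0$, and then all coordinates vanish. Thus $0$ is the only solution. By homogeneity there are none at infinity.

A step replaces $x_i$ by $\mu x_i-\alpha x_{i+1}^2$, where $\mu=1-\alpha x_1$. By induction, $x^n_i=0$ for $i<d-n$. Hence $\mu=1$ in the first $d-1$ steps, and $x^{d-1}_d=1$.

The index $i$ of the last nonzero coordinate falls by at most one per step. Indeed, if $\mu\ne0$, that coordinate stays nonzero. If $\mu=0$ and $i>1$, then $\alpha\ne0$, and coordinate $i-1$ becomes $-\alpha x_i^2\ne0$. So at least $d$ more steps are needed. ∎

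**Remark 2.** In exact arithmetic, the steps of Theorem 2 can be determined from residuals observed along the process itself, given a bound $k$ for the degree of $F$.

Put $L=L(x^0)$ and $M=\binom{d+k}{k}$, and first make $dM$ independent random steps whose distribution has a density. Each of $x^d,x^{2d},\dots,x^{Md}$ almost surely avoids any proper algebraic subset of $L$ determined by its predecessors in this list. In particular, its Krylov space is again $L$. Each point therefore lowers the dimension of the space of polynomials on $L$ of degree at most $k$ that vanish at the earlier points, until this space is zero.

Then $L$ is the affine hull of the points, and $F|_L$ is known by interpolation. The remaining steps, at most $2d$, are solutions of known algebraic equations. We do not claim that these equations are easier than (1).

**4.** We now count the terminating sequences.

**Definition 2.** A polynomial map $F$ is *regular of degree $k$* if $F=P+(\text{terms of degree}<k)$, where $P$ is homogeneous of degree $k$ and has no zero in $\mathbb C^d\setminus\{0\}$.

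**Theorem 4.** *Let $F$ be regular of degree $k\ge2$. There is a proper algebraic subset $S\subset\mathbb C^d$ such that for $x^0\notin S$ the map $\Phi:(\alpha_0,\dots,\alpha_{d-1})\mapsto x^d$ is a proper map of $\mathbb C^d$ onto itself, of degree*

$$N_d(k)=\prod_{j=1}^d(1+k+\dots+k^{j-1}).$$

*Thus each solution is reached from $x^0$ by exactly $N_d(k)$ sequences of $d$ steps, counted with multiplicity.*

At $k=1$ the formula gives $d!$, the number of orderings of $d$ distinct eigenvalues.

The proof rests on a topological lemma that needs only continuity. Spaces of chains of lines, which it uses, are a standard tool in the geometry of rational curves ⁽¹²⁾.

Let $G:\mathbb K^{d+1}\setminus\{0\}\to\mathbb K^{d+1}$ be continuous, with $G(tz)=t^kG(z)$ for all $t\in\mathbb K\setminus\{0\}$. Here $k\ge0$ is an integer, even if $\mathbb K=\mathbb R$. Call a point $p=[z]\in\mathbb{KP}^d$ *singular* if $G(z)\in\mathbb Kz$. Otherwise let $l(p)$ be the projective line spanned by $z$ and $G(z)$. A *chain of length $m$* is a sequence $p_0,\dots,p_m$ in which $p_0,\dots,p_{m-1}$ are nonsingular and $p_{j+1}\in l(p_j)$.

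**Lemma 5.** *Fix $p_0$, and suppose that no chain from $p_0$ of length less than $m$ ends at a singular point. Then $m\le d$. The chains of length $m$ form a compact manifold $\mathcal M_m$, obtained from a point by $m$ successive bundles with fibre $\mathbb{KP}^1$. If $m=d$, the endpoint map $\mathcal M_d\to\mathbb{KP}^d$ has degree $N_d(k)$, taken modulo $2$ when $\mathbb K=\mathbb R$.*

**Proof.** Suppose $\mathcal M_j$ has been constructed, with $j<m$. Let $\Lambda_j$ be the pullback of the tautological line bundle under the endpoint map. By homogeneity, the rule

$$(az,\ b\,z^{\otimes k})\mapsto az+bG(z)$$

defines a map of $\Lambda_j\oplus\Lambda_j^{\otimes k}$ to the trivial bundle with fibre $\mathbb K^{d+1}$. It is injective on fibres because the endpoints are nonsingular. Hence $\mathcal M_{j+1}=\mathbb P(\Lambda_j\oplus\Lambda_j^{\otimes k})$, and its tautological bundle is $\Lambda_{j+1}$.

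Let $h_j$ be the pullback of the hyperplane class to $\mathcal M_j$. We use integer cohomology for $\mathbb C$ and cohomology modulo $2$ for $\mathbb R$. By the projective bundle theorem ⁽¹³⁾, $H^*(\mathcal M_{j+1})$ is free over $H^*(\mathcal M_j)$ with basis $1,h_{j+1}$, and

$$(h_{j+1}-h_j)(h_{j+1}-kh_j)=0.$$

Since $h_j^{j+1}=0$ by dimension, division by this quadratic gives

$$h_{j+1}^{j+1}=(1+k+\dots+k^j)\,h_j^jh_{j+1}.$$

So $h_m^m$ takes the value $N_m(k)$ on the fundamental class of $\mathcal M_m$. This number is positive, and it is odd for even $k$. Since $h_m$ comes from $\mathbb{KP}^d$, we must have $m\le d$. For $m=d$ the value is the degree of the endpoint map. ∎

**Proof of Theorem 4.** Take the homogeneous polynomial map $G(x,t)=(t^kF(x/t),0)$. At a finite nonsingular point $x$, the line $l(x)$ consists of the points $E_\alpha(x)$ and the point $[F(x),0]$ at infinity. At a point at infinity, the line lies wholly at infinity.

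The singular points are the solutions of (1) and the directions $[x,0]$ with $P(x)\in\mathbb Cx$. Each such direction contains a nonzero solution of $P(x)=x$. Both $F$ and $P-I$ are proper, so there are finitely many singular points.

For any $p$, the nonsingular points $p'$ with $p\in l(p')$ form a set of dimension at most one. There are three cases.

- If $p$ is finite, then $p'$ is finite and $E_\alpha(p')=p$ for some $\alpha$. Each $\alpha$ gives finitely many $p'$.
- If $p=[v,0]$ and $p'$ is finite, then $p'\in F^{-1}(\mathbb Cv)$.
- If $p=[v,0]$ and $p'=[x,0]\ne p$, we can rescale $x$ so that $P(x)+ax=v$ for some $a$. Each $a$ gives finitely many $x$.

By induction, the points joined to a singular point by a chain of length at most $j$ form a constructible set of dimension at most $j$. Let $S$ be the closure in $\mathbb C^d$ of the finite part of this set for $j=d-1$.

For $x^0\notin S$, Lemma 5 applies with $m=d$. The manifold $\mathcal M_d$ is complex and the endpoint map is holomorphic. A chain with a finite endpoint consists of finite points, and such chains correspond bijectively to sequences of steps. So $\Phi$ is the restriction of the endpoint map to the preimage of $\mathbb C^d$. It is therefore proper and has degree $N_d(k)$. ∎

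**5.** The parity of $N_d(k)$ lets us return to real steps. In this section $R_n$ and $L$ are formed over $\mathbb R$.

**Theorem 5.** *Let $F$ be a real polynomial map, regular of even degree $k\ge2$. Then:*

1) *$R_d(x^0)=\mathbb R^d$ for all real $x^0\notin S$, so every real solution is reached by $d$ real steps;*
2) *$R_{2s}(x^0)=L(x^0)$ for every real $x^0$, where $s=\dim L(x^0)$.*

Thus real steps can reach a solution exactly when the Krylov space contains one.

**Proof.** For real $x^0\notin S$, complex conjugation preserves the fibre of $\Phi$ over a real point, together with multiplicities. Since $N_d(k)$ is odd, this fibre contains a real point. This proves 1).

For 2), let $Z$ be the complex Krylov space of $x^0$, and put $s=\dim Z$. Since $\mathbb R^s$ is Zariski dense in $\mathbb C^s$, Theorem 2 shows that the points reached by $s$ real steps are Zariski dense in $Z$. Their real affine hull is therefore $Z\cap\mathbb R^d$. This subspace is invariant, so it equals $L(x^0)$ and has dimension $s$.

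We may assume $s>0$. The restriction of $F$ to $Z$ is real and regular of degree $k$. By density, $s$ real steps lead to a point outside its exceptional set. Now apply 1) in dimension $s$. ∎

**Remark 3.** The theorem fails for every odd $k$. The map $F(x)=(-x_2^k,x_1^k)$ is regular. It is orthogonal to the gradient of the convex function $x_1^{k+1}+x_2^{k+1}$, so no real step decreases that function.

**6.** These results extend to nonpolynomial operators with a polynomial principal part. In this section $P$ is a homogeneous regular map of degree $k\ge2$, and $S$ is its exceptional set from Theorem 4. If $\mathbb K=\mathbb R$, we assume that $P$ is real and $k$ is even.

**Theorem 6.** *Let $F:\mathbb K^d\to\mathbb K^d$ be continuous, with $F(x)=P(x)+o(\|x\|^k)$ as $\|x\|\to\infty$. If $F(x^0)\notin S$, then $R_{d+1}(x^0)=\mathbb K^d$.*

**Proof.** For $v\in\mathbb K^d\setminus S$, let $\Phi:\mathbb K^d\to\mathbb K^d$ be the $d$-step map of $P$ with initial point $v$. It is proper, and its Brouwer degree is nonzero. In the real case this holds because a general real value is regular and has an odd number of real preimages.

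Take a ball outside whose interior $\|\Phi\|>2$. Stability of the degree on this ball ⁽¹⁴⁾ gives the following fact.

(∗) If continuous maps $F_r$ tend to $P$ locally uniformly and $v_r\to v$, then eventually every point of the unit ball is reached from $v_r$ by $d$ steps for $F_r$.

Now take $x^1=x^0+rF(x^0)$ and let $r\to\infty$. The substitution $x=rz$, $\alpha=r^{1-k}a$ turns (2) into the process for $F_r(z)=r^{-k}F(rz)$, with initial point $x^1/r\to F(x^0)$. By (∗), $R_{d+1}(x^0)$ contains the ball of radius $r$ for all large $r$. ∎

The next theorem is a discrete counterpart of the theorem on multiple solutions in ⁽²⁾. Given a finite set $\mathcal A\subset\mathbb K^{2d}$, consider the following cyclic form of (2). At the beginning of a cycle, at a point $x$ with $F(x)\ne0$, try the step sequences

$$\|F(x)\|^{(1-k)/k}\,a,\qquad a\in\mathcal A, \tag{8}$$

and keep one with the least final residual.

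**Theorem 7.** *Let $F$ be continuous near $\xi$, with $F(\xi+z)=P(z)+o(\|z\|^k)$ as $z\to0$. Then:*

1) *for every $v\in\mathbb K^d\setminus S$, we have $\xi\in R_d(\xi+rv)$ for all small $r>0$;*
2) *for every $q\in(0,1)$ there is a finite set $\mathcal A$, depending only on $P$ and $q$, and a constant $C$, such that the process (8) satisfies $\|x^n-\xi\|\le Cq^n\|x^0-\xi\|$ for all $x^0$ near $\xi$.*

**Proof.** Put $F_r(z)=r^{-k}F(\xi+rz)$. Then $F_r\to P$ locally uniformly as $r\to0$, and 1) follows from (∗).

For 2), put $r=\|F(x)\|^{1/k}$. Near $\xi$ this is comparable to $\|x-\xi\|$, so $z=(x-\xi)/r$ stays in a compact set that depends only on $P$.

The only complex zero of $P$ is $0$. By Theorem 2 it lies in every Krylov space of $P$. By Theorems 2 and 5, every $z$ is taken to $0$ by some $a\in\mathbb K^{2d}$ in the process for $P$. By continuity and compactness, a finite set of sequences $a$ suffices to make the final residual less than $q^{2dk}/2$ for every $z$ in our compact set.

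For small $r$, the same sequences applied to $F_r$ give a final residual less than $q^{2dk}$. All trial points lie within $O(r)$ of $\xi$. So each cycle multiplies $r$ by at most $q^{2d}$, and the estimate follows. ∎

**Remark 4.** In ⁽²⁾ the form $(P'(z)h,h)$ is required to be definite for all $z\ne0$. For real $P$, even $k$ and $d\ge2$, this is impossible, because $P'(-z)=-P'(z)$. The real case of Theorem 7 thus concerns solutions which that condition excludes. In Theorem 7 it would not suffice to exclude real zeros of $P$: for $P(z)=\|z\|^2e_1$, the process changes only the first coordinate.

**7.** Finally, real steps suffice for fixed-point problems with no algebraic structure. For $F=I-T$, the process (2) is Mann's iteration ⁽¹⁵⁾,
$$x^{n+1}=(1-\alpha_n)x^n+\alpha_nT(x^n),$$
with arbitrary real weights.

**Theorem 8.** *Let $T:\mathbb R^d\to\mathbb R^d$ be continuous, and let $x^0$ be arbitrary.*

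1) *If $T(x)$ has a limit as $\|x\|\to\infty$, then $\overline{R_d(x^0)}$ contains a fixed point of $T$.*
2) *If $T$ is constant outside a bounded set, then $R_{2d}(x^0)$ contains a fixed point of $T$.*

Any continuous map of the unit ball into itself can be put in the form 2) without acquiring new fixed points. It suffices to set $T(x)=\max(2-\|x\|,0)\,T(x/\|x\|)$ outside the ball. The iterates may leave the ball.

**Proof.** After a translation, the limit of $T$ is $0$.

1) Put $G(x,t)=(T(x/t),1)$ for $t\ne0$, and $G(x,0)=(0,1)$. This map is continuous on $\mathbb R^{d+1}\setminus\{0\}$ and homogeneous of degree $0$. Its singular points are exactly the fixed points of $T$. By Lemma 5, some chain from $x^0$ of length at most $d$ ends at a singular point. Let $m$ be the least such length.

Chains consisting of finite points are trajectories of (2). They are dense in $\mathcal M_m$, by induction: each projection $\mathcal M_{j+1}\to\mathcal M_j$ is a bundle, and a line through a finite point has only one point at infinity. So a fixed point lies in $\overline{R_m(x^0)}$.

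2) Let $T(x)=0$ for $\|x\|\ge\rho>0$, and write $R_n=R_n(x^0)$. Suppose that $F$ has no zero in $R_{2d}$. From a point $y$ with $\|y\|\ge\rho$, one step reaches any point of $\mathbb Ry$. We construct odd continuous maps of spheres $u_j:\mathbb S^j\to\mathbb S^{d-1}$, for $0\le j\le d-1$, such that

$$\mathbb R\,u_j(v)\subset R_{2j+2}\qquad\text{for all }v\in\mathbb S^j.$$

One long step from $x^0$ gives a point $y$ as above, and we set $u_0(\pm1)=\pm y/\|y\|$.

Suppose $u_j$ is given. For $v$ in the closed unit ball of $\mathbb R^{j+1}$, put

$$x(v)=\rho\|v\|\,u_j(v/\|v\|),\qquad x(0)=0,\qquad y(v)=x(v)+rF(x(v)).$$

The points $x(v)$ form a compact subset of $R_{2j+2}$, on which $F$ does not vanish. So for one large $r$ we have $\|y(v)\|\ge\rho$ for all $v$. Hence $\mathbb Ry(v)\subset R_{2j+4}$.

For $\|v\|=1$ we have $y(v)=(1+r)\rho\,u_j(v)$. Identify the ball with the upper hemisphere of $\mathbb S^{j+1}$. The map $y/\|y\|$ is odd on the equator, so it extends to the required odd map $u_{j+1}$.

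By Borsuk's theorem ⁽¹⁴⁾, the odd map $u_{d-1}$ is onto. Hence $R_{2d}=\mathbb R^d$. But $T$ has a fixed point by 1), a contradiction. ∎

**Remark 5.** The number $d$ in 1) cannot be lowered. Take $T(x)=\chi(x)(1,x_1,\dots,x_{d-1})$, where $\chi$ is continuous with compact support and $\chi(0)=1$. Every fixed point has $x_d\ne0$, whereas $x_d=0$ on $R_{d-1}(0)$.

Nor can the existence of a limit be replaced by boundedness of $T$. In the plane, let $J$ be rotation through a right angle, and put

$$F(x)=ax+bJx,\qquad a=\frac{\|x\|^2-1}{\|x\|^2+1},\qquad b=(1+\|x\|^2)^{-1/2}.$$

Then $T=I-F$ is bounded, and $0$ is its only fixed point. The squared distance from $0$ to the line $x+\mathbb RF(x)$ is $\|x\|^2b^2/(a^2+b^2)$. For $\|x\|\ge1$ this is at least $1$, since $b^2(\|x\|^2-1)=a\ge a^2$. So no real process (2) that starts outside the open unit disc ever enters it.
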